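# A Short Convergence Proof for a Global Algorithm in Nonlinear Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the global convergence theorem of Correa and Ramírez for sequential semidefinite programming with an Armijo search. The hypotheses are theirs: the data have Lipschitz derivatives, the subproblems have KKT points, and the Hessian approximations are bounded and uniformly positive definite. So is the conclusion: either the multipliers are unbounded, or the merit function tends to $-\infty$, or the KKT residuals tend to zero. We write the merit function as a maximum of Lagrangians and obtain all the estimates by evaluating one identity at two multipliers.

**Key-words:** Nonlinear semidefinite programming, Han penalty function, global convergence

**AMS Subject Classification:** Primary 90C22. Secondary 90C55.

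## 1 Introduction

The problem studied in this note is

$$(P)\qquad \begin{array}{ll}\text{minimize} & f(x)\\ \text{subject to} & \mathcal A(x)\preceq 0\\ & h(x)=0,\end{array}$$

where $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^p$, and $\mathcal A(x)$ is a symmetric matrix of order $m$. Throughout, these three functions are $C^1$ with Lipschitz derivatives.

Fares, Noll and Apkarian [5] analyzed a local method of SQP type for $(P)$. Correa and Ramírez [4] globalized it by a line search on a penalty function modeled on that of Han [6]. Their main result is the convergence theorem [4, Theorem 13], which is Theorem 3 below. The method was reexamined for $C^2$ data in [10], and global results for related algorithms can be found in [1, 11]. We know of no earlier proof of the full theorem simpler than the one in [4], so we compare with that one.

The proof in [4] treats the nonsmooth penalty function twice. A chain rule and an eigenvalue trace inequality first give a bound on its directional derivative [4, Lemma 5 and Proposition 12]. To bound the step length, $f$, $h$ and $\mathcal A$ are then expanded separately, and the remainders are carried through the norm and the largest eigenvalue. Complementarity takes a further chain of limits.

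Here we replace the penalty function by the Lagrangian that agrees with it *at the trial point*, so that only one smooth scalar function is expanded. Identity (7), evaluated at the multiplier of that Lagrangian, gives both the termination of the line search and the bound on the step. Evaluated at the multiplier of the subproblem, it controls all the residuals, complementarity included. We need no directional derivative of a nonsmooth function and no perturbation estimate for eigenvalues.

The ingredients are classical. Lemma 1 is a support function formula from convex analysis (see [9]), and one of its two inequalities is [4, Lemma 8]. Estimating a maximum through its smooth pieces is a usual device in minimax methods; see [7, Section 2.3] and [8]. Relation (5) is a rewriting of [4, (41) and (46)]. Deducing the Armijo condition from a quadratic upper bound, and convergence from steps bounded away from zero, is standard for SQP [2, 3]. Our contribution is the shorter route obtained by combining these ideas through (7). None of the cited results is used in the proofs.

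Section 2 relates the penalty function to the Lagrangian. Section 3 describes the algorithm and proves the theorem.

### 1.1 Notations

Let $S_m$ be the space of symmetric matrices of order $m$, with the semidefinite order $\preceq$. We write $\lambda_{\max}(A)$ for the largest eigenvalue of $A\in S_m$, $t_+=\max\{0,t\}$, and $\|\cdot\|$ for the Euclidean norm. The Jacobian of $h$ is $\nabla h(x)$. The differential of $\mathcal A$ is $D\mathcal A(x)$, and $D\mathcal A(x)^*$ is its adjoint for the product $Tr(AB)$. Recall that $Tr(ZB)=Tr(Z^{1/2}BZ^{1/2})\le 0$ when $Z\succeq0$ and $B\preceq 0$.

## 2 The Lagrangian and the Han Penalty Function

In this section we express the penalty function as a maximum of smooth functions. For $y=(Z,\lambda)\in S_m\times\mathbb R^p$, the Lagrangian of $(P)$ is

$$L(x,y)=f(x)+Tr(Z\mathcal A(x))+\lambda^Th(x).$$

For $\sigma\ge0$, the Han penalty function is

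$$\theta_\sigma(x)=f(x)+\sigma v(x),\qquad\text{where}\quad v(x)=\lambda_{\max}(\mathcal A(x))_++\|h(x)\|.$$

We associate with it the bounded set of multipliers

$$Y_\sigma=\{(Z,\lambda):\ Z\succeq0,\ Tr(Z)\le\sigma,\ \|\lambda\|\le\sigma\}.$$

**Lemma 1** *For all $x\in\mathbb R^n$ and $\sigma\ge0$,*

$$\theta_\sigma(x)=\max_{y\in Y_\sigma}L(x,y).\tag{1}$$

**Proof.** Let $a=\lambda_{\max}(\mathcal A(x))_+$. Since $\mathcal A(x)\preceq aI$, every $(Z,\lambda)\in Y_\sigma$ satisfies

$$Tr(Z\mathcal A(x))\le a\,Tr(Z)\le\sigma a\qquad\text{and}\qquad\lambda^Th(x)\le\sigma\|h(x)\|.$$

The first bound is attained at $Z=\sigma uu^T$, with $u$ a unit eigenvector for $\lambda_{\max}(\mathcal A(x))$, or at $Z=0$ if $a=0$. The second is attained at $\lambda=\sigma h(x)/\|h(x)\|$, or at $\lambda=0$ if $h(x)=0$. ■

Because $Y_\sigma$ is bounded, the gradients $\nabla_xL(x,y)=\nabla f(x)+D\mathcal A(x)^*Z+\nabla h(x)^T\lambda$ with $y\in Y_\sigma$ have a common Lipschitz constant $C_\sigma>0$ in $x$. The mean value theorem then gives

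$$L(x+s,y)\le L(x,y)+\nabla_xL(x,y)^Ts+C_\sigma\|s\|^2\qquad\forall x,s\in\mathbb R^n,\ \forall y\in Y_\sigma.\tag{2}$$

## 3 Sequential Semidefinite Programming

In this section we study one iteration of the method and then the whole sequence. At a point $x_k$, given a symmetric positive definite matrix $M_k$, the search direction comes from the tangent problem

$$(T_k)\qquad\begin{array}{ll}\text{minimize}_{d\in\mathbb R^n} & \nabla f(x_k)^Td+\frac12d^TM_kd\\ \text{subject to} & \mathcal A_k(d):=\mathcal A(x_k)+D\mathcal A(x_k)d\preceq0\\ & h(x_k)+\nabla h(x_k)d=0.\end{array}$$

The KKT conditions of $(T_k)$, for a direction $d_k$ and a multiplier $y_{k+1}=(Z_{k+1},\lambda_{k+1})$, read

$$\nabla_xL(x_k,y_{k+1})=-M_kd_k,\tag{3a}$$

$$\mathcal A_k(d_k)\preceq0,\qquad h(x_k)+\nabla h(x_k)d_k=0,\tag{3b}$$

$$Z_{k+1}\succeq0,\qquad Tr(Z_{k+1}\mathcal A_k(d_k))=0.\tag{3c}$$

Fix a margin $\bar\sigma>0$. If $\sigma$ is the penalty parameter used at iteration $k$, we put

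$$\rho_k=\max\{Tr(Z_{k+1}),\|\lambda_{k+1}\|\}+\bar\sigma,\qquad\Delta_k=\nabla f(x_k)^Td_k-\sigma v(x_k).\tag{4}$$

**Proposition 2** *Let $(d_k,y_{k+1})$ satisfy (3), let $M_k\succeq\mu I$ with $\mu>0$, and let $\sigma\ge\rho_k$. Then*

$$-\Delta_k=d_k^TM_kd_k+\theta_\sigma(x_k)-L(x_k,y_{k+1})\ \ge\ \mu\|d_k\|^2+\bar\sigma v(x_k),\tag{5}$$

*and for all $\alpha\in[0,1]$,*

$$\theta_\sigma(x_k+\alpha d_k)\le\theta_\sigma(x_k)+\alpha\,(1-\alpha C_\sigma/\mu)\,\Delta_k.\tag{6}$$

**Proof.** Write $x,d,\Delta$ for $x_k,d_k,\Delta_k$. By (4) we have $f(x)+\nabla f(x)^Td=\theta_\sigma(x)+\Delta$. Together with the equation in (3b), this gives, for every $y=(Z,\lambda)$,

$$L(x,y)+\nabla_xL(x,y)^Td=\theta_\sigma(x)+\Delta+Tr(Z\mathcal A_k(d)).\tag{7}$$

First take $y=y_{k+1}$. By (3a) and (3c), identity (7) becomes the equality in (5). The inequality in (5) follows because $y_{k+1}\in Y_{\sigma-\bar\sigma}$, so that (1) yields $L(x,y_{k+1})\le\theta_{\sigma-\bar\sigma}(x)=\theta_\sigma(x)-\bar\sigma v(x)$.

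Next take a $y\in Y_\sigma$ that attains the maximum in (1) at the point $x+\alpha d$. We have $L(x,y)\le\theta_\sigma(x)$ by (1), and the trace in (7) is nonpositive by (3b). Hence, by (2) and (7),

$$\begin{aligned}\theta_\sigma(x+\alpha d)=L(x+\alpha d,y)&\le(1-\alpha)L(x,y)+\alpha\big[L(x,y)+\nabla_xL(x,y)^Td\big]+C_\sigma\alpha^2\|d\|^2\\&\le\theta_\sigma(x)+\alpha\Delta+C_\sigma\alpha^2\|d\|^2.\end{aligned}$$

Since $\|d\|^2\le-\Delta/\mu$ by (5), we obtain (6). ■

The algorithm of [4] starts from any $x_0$ and has parameters $\bar\sigma>0$, $w,\beta\in(0,1)$ and $k_1\in\mathbb N$. Its iteration $k$ is the following.

**Step 1** Find a solution $(d_k,y_{k+1})$ of (3).

**Step 2** Select $\sigma_k$ by any rule with these properties:

- (i) $\sigma_k\ge\rho_k$;
- (ii) $\sigma_k=\sigma_{k-1}$ whenever $k\ge k_1$ and $\sigma_{k-1}\ge\rho_k$;
- (iii) the sequence $\{\sigma_k\}$, if bounded, is eventually constant.

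**Step 3** With $\Delta_k$ given by (4) for $\sigma=\sigma_k$, let $\alpha_k$ be the first $\alpha$ among $1,\beta,\beta^2,\dots$ such that

$$\theta_{\sigma_k}(x_k+\alpha d_k)\le\theta_{\sigma_k}(x_k)+w\alpha\Delta_k.\tag{8}$$

**Step 4** Move to $x_{k+1}=x_k+\alpha_kd_k$.

As in [4], the theorem concerns a run of this algorithm, so it is understood that (3) has a solution at each iteration. Neither the iterates nor the derivatives of the data are assumed bounded.

**Theorem 3 (Correa and Ramírez)** *Let $f$, $h$ and $\mathcal A$ be $C^1$ with Lipschitz derivatives. Let the matrices $M_k$ be symmetric positive definite, with $\{M_k\}$ and $\{M_k^{-1}\}$ bounded. Then the search in Step 3 always terminates, and every run of the algorithm falls into one of two cases:*

1. *Both $\{\sigma_k\}$ and $\{(Z_{k+1},\lambda_{k+1})\}$ are unbounded.*
2. *The parameter $\sigma_k$ is constant from some index $k_2$ on, and either*

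   *(a) $\theta_{\sigma_k}(x_k)\to-\infty$, or*

   *(b) $\nabla_xL(x_k,Z_{k+1},\lambda_{k+1})\to0$, $\ h(x_k)\to0$, $\ \lambda_{\max}(\mathcal A(x_k))_+\to0$ and $Tr(Z_{k+1}\mathcal A(x_k))\to0$.*

**Proof.** Since $\{M_k^{-1}\}$ is bounded, there is $\mu>0$ with $M_k\succeq\mu I$ for all $k$. We have $\Delta_k\le0$ by (5), so (6) shows that (8) holds whenever

$$0<\alpha\le\tau(\sigma_k):=\min\{1,(1-w)\mu/C_{\sigma_k}\}.$$

Thus Step 3 terminates, and $\alpha_k\ge\beta\tau(\sigma_k)$.

If the multipliers are unbounded, then so is $\{\rho_k\}$, because $Z_{k+1}\succeq0$, and (i) puts us in case 1. Otherwise $B=\sup_k\rho_k$ is finite. By (ii), once $\sigma_{k-1}\ge B$ for some $k\ge k_1$, the parameter never changes again. Hence $\{\sigma_k\}$ is bounded, and by (iii) it equals a constant $\sigma$ from some index $k_2$ on. For $k\ge k_2$, (8) gives

$$\theta_\sigma(x_k)-\theta_\sigma(x_{k+1})\ge w\beta\tau(\sigma)\,|\Delta_k|.\tag{9}$$

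If (a) fails, the eventually nonincreasing sequence $\{\theta_\sigma(x_k)\}$ converges, so $\Delta_k\to0$. The inequality in (5) then gives $v(x_k)\to0$ and $d_k\to0$. As $\{M_k\}$ is bounded, (3a) gives $\nabla_xL(x_k,y_{k+1})\to0$. These are the first three limits in (b). Finally, since $\|\lambda_{k+1}\|\le\sigma$, the equality in (5) gives

$$Tr(Z_{k+1}\mathcal A(x_k))=\Delta_k+d_k^TM_kd_k+\sigma v(x_k)-\lambda_{k+1}^Th(x_k)\to0.\tag{10}$$

■

**Remark 1** In [4] the step is also described as an approximation of the largest $\alpha\in(0,1]$ satisfying (8). That largest value is at least $\tau(\sigma_k)$. The proof therefore applies unchanged to any step that satisfies (8) and is at least a fixed fraction $\beta$ of it.

**Remark 2** In case 2, if (a) fails, summing (9) gives $\sum_k|\Delta_k|<\infty$. By (3a), (5) and (10), the general term of the following series is at most a constant times $|\Delta_k|$ for $k\ge k_2$. Hence (b) holds in the stronger form

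$$\sum_k\Big(\|\nabla_xL(x_k,y_{k+1})\|^2+v(x_k)+|Tr(Z_{k+1}\mathcal A(x_k))|\Big)<\infty.$$
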